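# A trapezoid proof of silver stepsize acceleration on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with the silver stepsize schedule converges at the rate $O(n^{-\log_2\rho})$, where $\rho=1+\sqrt2$. Park, Roy, Siegel and Bhattacharya extended this result to vector-transported gradient descent on Riemannian manifolds, using a recursively built matrix of multipliers. We give a self-contained proof of their theorem in about one page. We attach to the trajectory a piecewise affine function of one real variable and show that the trapezoid rule overestimates its integral. The remaining induction compares areas under straight lines and closes with the identity $\rho=2+1/\rho$. Under the same assumptions, the proof gives the constant that is known to be sharp in Euclidean space. It applies unchanged in the 2-Wasserstein space.

## 1 Introduction

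Let $N$ be a geodesically convex subset of a Riemannian manifold $M$, and let $f:N\to\mathbb R$ be continuously differentiable and geodesically convex. For the problem

$$\min_{x\in N} f(x), \tag{1.1}$$

Park, Roy, Siegel and Bhattacharya [PRSB25] proposed vector-transported Riemannian gradient descent (VTRGD). Given a base point $b$, a vector transport $\mathcal{VT}$ and a constant $L>0$, it iterates

$$x_{j+1}=\exp_b\Big(\log_b x_j-\frac{\eta_j}{L}\,\mathcal{VT}_{x_j}^b\operatorname{Grad}f(x_j)\Big). \tag{1.2}$$

Their main theorem [PRSB25, Theorem 4.1] bounds the error after $n=2^k-1$ silver steps by $O(n^{-\log_2\rho})$, with no bound on curvature or diameter. Its proof follows the recursive gluing argument of Altschuler and Parrilo [AP23], who established the Euclidean case. The exponent is now known to be optimal for predetermined stepsizes [YL26, JH26].

The Euclidean argument has been refined several times. Wang, Ma, Yang and Zhou [WMYZ24, Theorem 5.2] obtained the sharp constant. Grimmer, Shu and Wang [GSW24] and Zhang and Jiang [ZJ24] developed general rules for joining schedules, and [GSW26] restates the underlying invariant through a Fenchel–Young gap. A direct induction, credited to Zamani and Glineur, appears in [AZ25, Section 5.1]. Smooth convex interpolation [THG17] would transfer these results to (1.2), but the work would then lie in the cited theorem.

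The shortest complete proofs we know are those in [ZJ24] and [AZ25]. Both carry a quadratic inequality in the iterates and gradients through the induction. At each level they add a weighted family of interpolation inequalities and check that the inner products cancel and the remaining coefficients match.

For the gradient flow of a smooth convex function on $\mathbb R^d$, much less is needed. The error $E(t)$ has integral at most $\frac12\|x_0-x_*\|^2$. It is also convex in time (see, e.g., [BSZ25]), so it lies above its tangent line at $t$. Integrating that line over $[0,2t]$ gives $E(t)\le\|x_0-x_*\|^2/(4t)$. This suggests a question.

> Can the silver rate be proved by the same comparison of areas?

**Main contribution.** We show that it can.

1. We reduce the analysis to two inequalities for a scalar function: an area bound and a trapezoid inequality (Proposition 3.5). Both come from differentiating one squared distance, and both hold for arbitrary stepsizes greater than $1$. This is the only computation with inner products.
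2. We show that, for silver stepsizes, this function lies above its last affine piece on average (Lemma 4.2). The base case is an integral over an empty interval. The induction step uses the midpoint rule for one affine function, with no multipliers to guess and no quadratic forms to match.
3. We deduce [PRSB25, Theorem 4.1] in one line, with a constant that is asymptotically half as large (Theorem 4.1).

The complete proof is in Appendices A.1 and A.2. The Euclidean constant and the inequality that we propagate are known. Our contribution is the argument, and Remark 4.3 describes its relation to the earlier ones.

## 2 Background

**Riemannian manifolds.** We write $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ for the inner product and norm on $T_xM$, and $d$ for the Riemannian distance. The exponential map at $x$ is $\exp_x$, its inverse is $\log_x$, and the Riemannian gradient is $\operatorname{Grad}f$. A linear vector transport is a family of linear maps $\mathcal{VT}_x^y:T_xM\to T_yM$ with $\mathcal{VT}_x^x=\mathrm{id}$. Parallel transport is an example. The function $f$ is geodesically $\alpha$-strongly convex if

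$$f(y)\ge f(x)+\langle\operatorname{Grad}f(x),\log_xy\rangle_x+\tfrac\alpha2 d^2(x,y)\qquad(x,y\in N),$$

and geodesically convex if this holds with $\alpha=0$.

**Silver stepsize in Euclidean space.** The silver ratio $\rho=1+\sqrt2$ satisfies

$$\rho=2+1/\rho. \tag{2.1}$$

We start the schedule of [AP23] from the empty list:

$$\eta^{(0)}=[\ ],\qquad \eta^{(k+1)}=[\eta^{(k)},\,1+\rho^{k-1},\,\eta^{(k)}]. \tag{2.2}$$

Thus $\eta^{(1)}=[\sqrt2]$ and $\eta^{(2)}=[\sqrt2,2,\sqrt2]$. The list $\eta^{(k)}$ has $2^k-1$ entries, all greater than $1$. Since $2\rho^k+\rho^{k-1}=\rho^{k+1}$ by (2.1), induction gives

$$1+\sum_j\eta^{(k)}_j=\rho^k. \tag{2.3}$$

## 3 Silver stepsize VTRGD: Assumptions and Preliminaries

We work under the hypotheses of [PRSB25].

**Assumption 3.1 (Manifold).** $M$ is complete, $N\subseteq M$ is open and geodesically convex, and the exponential and logarithmic maps are well defined on $N$.

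**Assumption 3.2 (Objective).**

1. The function $f$ is geodesically convex and attains its minimum at $x_*\in N$.
2. The iterates (1.2) are well defined and lie in $N$.
3. The transport $\mathcal{VT}$ is linear, $b\in N$, and for all $i,j\in\{0,\dots,n,*\}$,

$$\begin{aligned}Q_{ij;b}:={}&2L\big(f(x_i)-f(x_j)\big)-2L\big\langle\mathcal{VT}_{x_j}^b\operatorname{Grad}f(x_j),\,\log_bx_i-\log_bx_j\big\rangle_b\\&-\big\|\mathcal{VT}_{x_i}^b\operatorname{Grad}f(x_i)-\mathcal{VT}_{x_j}^b\operatorname{Grad}f(x_j)\big\|_b^2\ \ge\ 0.\end{aligned}\tag{3.1}$$

**Remark 3.3.** As in the proof in [PRSB25], well-definedness includes that $\log_b$ inverts $\exp_b$ in (1.2).

We drop the subscript $b$ from norms and inner products, and set

$$f_i=\frac{f(x_i)-f(x_*)}{L},\qquad y_i=\log_bx_i-\log_bx_*,\qquad g_i=\frac{\mathcal{VT}_{x_i}^b\operatorname{Grad}f(x_i)}{L},\qquad z_i=y_i-g_i.$$

Since $N$ is open, $\operatorname{Grad}f(x_*)=0$. Hence $f_*=0$ and $y_*=g_*=z_*=0$. The update (1.2) becomes

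$$y_{j+1}=y_j-\eta_jg_j. \tag{3.2}$$

Dividing (3.1) by $2L^2$ and expanding $\|g_i-g_j\|^2$ gives

$$\langle g_j,z_i-y_j\rangle\le f_i-\tfrac12\|g_i\|^2-f_j-\tfrac12\|g_j\|^2. \tag{3.3}$$

We now let step $j$ last for $\eta_j$ units of time, and continue indefinitely in the direction $-g_n$ after the last iterate.

**Definition 3.4 (Path and energy).** For $0\le j\le n$, put

$$t_j=\eta_0+\dots+\eta_{j-1},\qquad s_j=t_j+1,\qquad \ell_j(t)=f_j-\big(t-t_j-\tfrac12\big)\|g_j\|^2\quad(t\in\mathbb R),$$

with $t_0=0$ and $t_{n+1}=\infty$. The *path* and the *energy* are

$$y(t)=y_j-(t-t_j)g_j,\qquad E(t)=\ell_j(t)\qquad\text{for }t_j\le t<t_{j+1}.$$

The path is continuous by (3.2). The energy may jump and need not be convex. It nevertheless satisfies the upper Hermite–Hadamard inequality between any two of the times $s_j$.

**Proposition 3.5.** *Suppose Assumptions 3.1 and 3.2 hold and every stepsize exceeds $1$. Then for all $\tau\ge0$ and $0\le p<q\le n$,*

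$$\int_0^\tau E\le\tfrac12\|y_0\|^2, \tag{3.4}$$

$$2\int_{s_p}^{s_q}E\le(s_q-s_p)\big(E(s_p)+E(s_q)\big). \tag{3.5}$$

The proof is in Appendix A.1.

## 4 Main Results

The bound with $r_k$ below is the main theorem of [PRSB25].

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $n=2^k-1$. Then VTRGD (1.2) with the schedule $\eta^{(k)}$ satisfies*

$$f(x_n)-f(x_*)\le\frac{L}{4\rho^k-2}\,\|\log_bx_0-\log_bx_*\|_b^2\le r_kL\,\|\log_bx_0-\log_bx_*\|_b^2,$$

*where $r_k=\big(1+\sqrt{4\rho^{2k}-3}\big)^{-1}$.*

The first constant cannot be improved even when $M$ is Euclidean [WMYZ24]. The theorem follows from (3.4) and the next lemma, which replaces the tangent line inequality for gradient flow.

**Lemma 4.2.** *In the setting of Proposition 3.5, let $0\le p\le q\le n$ and suppose that $[\eta_p,\dots,\eta_{q-1}]=\eta^{(k)}$ for some $k\ge0$. Then*

$$\int_{t_p}^{t_q}(E-\ell_q)\ge0. \tag{4.1}$$

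Both statements are proved in Appendix A.2.

**Remark 4.3 (Relation to earlier proofs).** The points $z_i$ and values $f_i-\frac12\|g_i\|^2$ are standard in the Moreau envelope view of gradient descent [WMYZ24, GSW26]. Interpolating a discrete scheme to obtain a differential inequality for squared distances is a standard device in the theory of gradient flows [AGS08, Chapter 4].

After evaluating the integral and telescoping, (4.1) is the inequality that defines primitive schedules in [ZJ24], a close relative of $s$-composability in [GSW24]. For constant steps, Zhao [Zha26] writes it without inner products and proves it using other combinations supported on intervals. Twice $L^2$ times the slack in (3.5) equals

$$Q_{pq;b}+(\eta_p-1)Q_{qp;b}+\sum_{p<j<q}\eta_j\,(Q_{pj;b}+Q_{qj;b}).$$

This combination already occurs in the gluing step of [AP23] and in [ZJ24, Lemma 3.5].

To our knowledge, the new observation is that these two expressions are a tangent line comparison and a trapezoid inequality for one function $E$. The weights then arise as lengths of time intervals. Moreover, the trapezoid rule is exact on affine functions, so $\ell_q$ can be subtracted from $E$. This subtraction removes the coefficient matching from the induction.

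**Strongly convex case.** The restarting argument of [PRSB25, Theorem 4.2] uses the main theorem as a black box. To chain consecutive runs, it implicitly compares distances in $T_bM$ with distances in $M$. We state that comparison as a hypothesis and make no claim without it.

**Corollary 4.4.** *Let $f$ be geodesically $\alpha$-strongly convex with $\kappa=L/\alpha\ge1$, and let $k=\lceil\log_\rho\kappa\rceil+1$. Run the schedule $\eta^{(k)}$ a total of $R\ge1$ times, so that $n=R(2^k-1)$. Suppose Assumptions 3.1 and 3.2 hold, and that $\|\log_bx-\log_bx_*\|_b\le d(x,x_*)$ at each restart point $x$. Then*

$$d^2(x_n,x_*)\le\exp\big(-\log(\rho/2)\,n/\kappa^{\log_\rho2}\big)\,\|\log_bx_0-\log_bx_*\|_b^2.$$

The comparison holds on every Hadamard manifold, where $\log_b$ is $1$-Lipschitz. The proof is in Appendix A.3.

## 5 Applications

### 5.1 Optimization on the 2-Wasserstein space

The proof of Theorem 4.1 uses only (3.2) and (3.3) in a real inner product space. It therefore also gives the convex case of [PRSB25, Corollary 5.1].

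Let $\mathcal F$ be a functional on probability measures on $\mathbb R^d$ with finite second moment, and let $\mu_*$ be a minimizer at which the Wasserstein gradient vanishes. Consider

$$\mu_{j+1}=\Big(\mathrm{id}-\frac{\eta_j}L\operatorname{Grad}_{W_2}\mathcal F(\mu_j)\Big)_{\#}\mu_j,$$

where each gradient is assumed to exist in $\mathcal L^2(\mu_j)$. Fix a base measure $b$ and maps $X_0,X_*\in\mathcal L^2(b)$ that push $b$ to $\mu_0$ and $\mu_*$. Define

$$G_j=\operatorname{Grad}_{W_2}\mathcal F(\mu_j)\circ X_j,\qquad X_{j+1}=X_j-\frac{\eta_j}LG_j,\qquad G_*=0.$$

Then $X_j$ pushes $b$ to $\mu_j$.

**Corollary 5.1.** *Use the schedule $\eta^{(k)}$ and let $n=2^k-1$. Suppose that, for all $i,j\in\{0,\dots,n,*\}$,*

$$\mathcal F(\mu_i)\ge\mathcal F(\mu_j)+\langle G_j,X_i-X_j\rangle_{\mathcal L^2(b)}+\frac1{2L}\|G_i-G_j\|_{\mathcal L^2(b)}^2.$$

*Then*

$$\mathcal F(\mu_n)-\mathcal F(\mu_*)\le\frac{L}{4\rho^k-2}\,\|X_0-X_*\|_{\mathcal L^2(b)}^2.$$

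The proof is in Appendix A.3.

## 6 Conclusion

The silver rate for VTRGD follows from an area bound and a trapezoid inequality for one scalar function. The manifold and the objective enter only through these two facts, and the silver ratio enters only through $\rho=2+1/\rho$.

We leave two questions open. (1) Does a weighted trapezoid inequality treat the strongly convex silver schedule without restarts? (2) Is there a similar energy for proximal gradient descent, or for the randomized schedules of [GSW26]?

## Appendix A. Deferred proofs

### A.1 Deferred proofs for Section 3

**Proof of Proposition 3.5.** For any $i\in\{0,\dots,n,*\}$ and $t_j<t<t_{j+1}$, inequality (3.3) gives

$$\frac{d}{dt}\,\tfrac12\|y(t)-z_i\|^2=\langle g_j,z_i-y_j\rangle+(t-t_j)\|g_j\|^2\le f_i-\tfrac12\|g_i\|^2-E(t). \tag{A.1}$$

The path is continuous and piecewise affine, so we may integrate this across the breakpoints.

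For $i=*$, we have $z_*=0$ and the right side is $-E(t)$. Integrating over $[0,\tau]$ gives (3.4).

For $i\ne*$, we have $t_i<s_i<t_{i+1}$ because the stepsizes exceed $1$. Hence $y(s_i)=z_i$ and $E(s_i)=f_i-\frac12\|g_i\|^2$. Integrate (A.1) over $[s_p,s_q]$, once with $i=p$ and once with $i=q$:

$$\tfrac12\|z_q-z_p\|^2\le\int_{s_p}^{s_q}\big(E(s_p)-E\big),\qquad -\tfrac12\|z_q-z_p\|^2\le\int_{s_p}^{s_q}\big(E(s_q)-E\big).$$

Their sum is (3.5). ∎

### A.2 Deferred proofs for Section 4

**Proof of Theorem 4.1, given Lemma 4.2.** Let $\tau=2t_n+1$, which equals $2\rho^k-1$ by (2.3). Since $E=\ell_n$ on $[t_n,\tau]$, inequality (3.4) and Lemma 4.2 give

$$\tfrac12\|y_0\|^2\ \ge\ \int_0^\tau E\ \ge\ \int_0^\tau\ell_n\ =\ \tau\,\ell_n\big(t_n+\tfrac12\big)\ =\ \tau f_n.$$

This is the first bound. For the second, $r_k^{-1}\le1+2\rho^k\le4\rho^k-2$ when $k\ge1$, and both constants equal $\frac12$ when $k=0$. ∎

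**Proof of Lemma 4.2.** We use induction on $k$.

*Base step.* If $k=0$, then $p=q$ and the integral is zero.

*Induction step.* Suppose $[\eta_p,\dots,\eta_{q-1}]=[\eta^{(k)},\eta_m,\eta^{(k)}]$ with $\eta_m=1+\rho^{k-1}$. Put $u=\rho^k$ and $v=\rho^{k-1}$. By (2.3),

$$s_m-t_p=u,\qquad t_{m+1}-s_m=v,\qquad s_q-t_{m+1}=u.$$

Consider the affine function $D=\ell_m-\ell_q$ and the three signed areas

$$A=\int_{t_p}^{s_m}D,\qquad B=\int_{s_m}^{t_{m+1}}D,\qquad C=\int_{t_{m+1}}^{t_q}(E-\ell_q).$$

Since $E=\ell_m$ on $[t_m,t_{m+1})$,

$$\int_{t_p}^{t_q}(E-\ell_q)=\int_{t_p}^{t_m}(E-\ell_m)+A+B+C.$$

The integral on the right and $C$ are nonnegative, by the induction hypothesis for the two copies of $\eta^{(k)}$. It remains to show that $A+B\ge0$.

The trapezoid rule is exact for $\ell_q$, so (3.5) also holds for $E-\ell_q$. This function equals $D$ on $[s_m,t_{m+1})$ and vanishes on $[t_q,s_q]$. Applying the inequality on $[s_m,s_q]$ gives

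$$2(B+C)\le(u+v)\,D(s_m). \tag{A.2}$$

Let $\sigma$ be the slope of $D$. The midpoint rule gives $A/u=D(s_m)-\sigma u/2$ and $B/v=D(s_m)+\sigma v/2$. Eliminating $\sigma$ and using $\rho=2+1/\rho$, we obtain

$$(u+v)\,D(s_m)=\frac vu\,A+\frac uv\,B=\frac A\rho+\rho B=2B+\frac{A+B}{\rho}.$$

Substituting into (A.2) yields $A+B\ge2\rho C\ge0$. ∎

This completes the proof of the main theorem.

### A.3 Deferred proofs for the corollaries

**Proof of Corollary 4.4.** Strong convexity gives $d^2(x,x_*)\le\frac2\alpha\big(f(x)-f(x_*)\big)$. Also $\rho^k\ge\rho\kappa$. By Theorem 4.1, a run from $x_i$ to $x_j$ therefore satisfies

$$d^2(x_j,x_*)\le\frac{2\kappa}{4\rho\kappa-2}\,\|y_i\|^2\le\frac13\|y_i\|^2.$$

At each restart point, $\|y_j\|\le d(x_j,x_*)$ by hypothesis. Hence $d^2(x_n,x_*)\le3^{-R}\|y_0\|^2$. Finally, $(\rho/2)^4<3$, and $2^k\le4\kappa^{\log_\rho2}$ gives $4R\ge n/\kappa^{\log_\rho2}$. Thus $3^{-R}\le(\rho/2)^{-n/\kappa^{\log_\rho2}}$. ∎

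**Proof of Corollary 5.1.** In the Hilbert space $\mathcal L^2(b)$, set

$$y_i=X_i-X_*,\qquad g_i=G_i/L,\qquad f_i=\big(\mathcal F(\mu_i)-\mathcal F(\mu_*)\big)/L.$$

These satisfy (3.2) and (3.3), with $f_*=0$ and $y_*=g_*=0$. Appendices A.1 and A.2 use no other property of the trajectory, so they give $f_n\le\|y_0\|^2/(4\rho^k-2)$. ∎
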